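# A Short Proof of Linear Convergence for Decentralized Federated Learning with Local Steps and Repeated Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yin, Lv, Li, Yu, and He state that decentralized federated learning with similarity-aware aggregation converges linearly to an error floor under the Polyak–Łojasiewicz (PL) condition. We give a short, self-contained proof built on one quantity: the peak of the expected disagreement within a communication round. Aggregation removes a multiple of this peak from the consensus error, while local training adds a multiple of it to the loss. Adding the two inequalities gives the convergence bound, with explicit constants, for the whole stated stepsize range, and without the over-consensus bias term. The published statement needs one correction: the column-stochastic aggregation matrix must also have unit row sums. For every aggregation matrix of the protocol that lacks this property, we exhibit an instance that meets all the assumptions and whose expected potential diverges. Our proof therefore covers exactly the networks on which the theorem is true.

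## I. Introduction

In decentralized federated learning (DFL), clients alternate between $E$ steps of local stochastic gradient descent (SGD) and $J$ steps of averaging with their neighbors. Yin et al. [1] use this scheme to train multi-task semantic encoders. Their main result [1, Theorem 1] concerns a potential that adds a multiple of the consensus error to the loss of the average model. It asserts that this potential converges linearly to a floor consisting of a noise term, a topology term, and an over-consensus bias (OCB) term. This paper gives a simpler proof of that bound and determines on which networks it holds.

### A. Related Work and Motivations

Tracking the average model together with the consensus error is a standard approach to decentralized SGD [2]. The loss of the average model is handled by the PL descent argument [3], in its form for biased gradients [4]. With one gradient step per aggregation, the consensus error obeys a one-step recursion, as in Le Bars et al. [5, Lemma 3]. Yuan et al. [6, Appendix E.2] obtain last-iterate PL rates in that case. These are the arguments closest to ours, and our Lemma 2 is the standard descent step.

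Local steps complicate the consensus estimate, because disagreement grows between aggregations. Koloskova et al. [7] treat local steps for convex and general nonconvex losses, on time-varying networks and under weaker noise assumptions. They bound the consensus error by a sum of earlier errors and then resolve this recursion with weighted sums. The orders of the noise and heterogeneity terms in our bound already appear there. Zhou and Pu [8, Lemmas C.2–C.4] analyze a related method with two consensus recursions and a third lemma that combines them. Wu, Li, and Sun [9] treat local gradient descent under the PL condition, assuming exact gradients, a shared minimizer, and second-order similarity.

The argument in [1] applies Young's inequality at each local step and unrolls the result. It then decomposes the models around the client optima, estimates the local drift a second time for the descent inequality, and regroups the noise terms.

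We replace this bookkeeping by a maximum over the round. Bounding a supremum by a small multiple of itself is familiar from short-time estimates for differential equations. Here it reduces the cost of $E$ local steps to one telescoping sum, and the same maximum controls the descent step. No recursion with memory, weighted summation lemma, or second drift estimate is needed.

Two further facts are known in related settings. Additional gossip steps can lower the error floor under the PL condition [10]. Also, column-stochastic mixing alone does not produce agreement, which is the reason for the push-sum correction [11], [12]. Our counterexample rests on the second fact.

### B. Contributions and Organization

The contributions are as follows.

- **A short proof.** Two elementary inequalities give the bound of [1, Theorem 1] whenever the aggregation matrix has unit row sums. The resulting estimate has no OCB term. No lemma of [1] and no outside convergence theorem is used.
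- **The exact range of validity.** For every other aggregation matrix of the protocol, the theorem as printed is false, whatever its constants. Two-client examples also show that the constants must depend on the network and on the penalty weight.

Sections II and III describe the model and the protocol. Section IV states the results, Section V gives the examples, and Section VI concludes. The proof of the main theorem consists of Appendices A–C.

**Table I. Main notation**

| Notation | Meaning |
|---|---|
| $E,\ J,\ \eta$ | Local steps, aggregation depth, stepsize |
| $p=1-\rho^{2J}$ | Mixing gap of one round |
| $h=\eta E$ | Total stepsize of one round |
| $\gamma=\mu h/2$ | Contraction rate per round |
| $\delta_r,\ \varepsilon_r$ | Expected loss gap and consensus error after round $r$ |
| $D_r$ | Peak root-mean-square disagreement during round $r+1$ |

## II. System Model

There are $N\ge2$ clients on a fixed, connected, undirected graph. Client $i$ has a differentiable loss $\mathcal L_i:\mathbb R^M\to\mathbb R$. In [1], this is the weighted sum of its task losses, viewed as a function of the shared encoder. The global loss $\mathcal L=\frac1N\sum_i\mathcal L_i$ has optimal value $\mathcal L^*$. The encoder architecture and the channel model do not enter the convergence theorem.

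We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm. Client vectors are stacked as the rows of $N\times M$ matrices. For a random matrix of this size, we use the root-mean-square norm

$$
\|X\|=\Big(\tfrac1N\,\mathbb E|X|_F^2\Big)^{1/2}.
$$

The orthogonal projection $P=I-\frac1N\mathbf 1\mathbf 1^\top$ subtracts the average row, and $\|PX\|\le\|X\|$.

## III. Decentralized Training

### A. Local Model Training

Let $\Psi_r$ hold the models after round $r$, with $\Psi_0$ deterministic. Round $r+1$ starts from $\Theta_0=\Psi_r$ and performs

$$
\Theta_{e+1}=\Theta_e-\eta\,(G_e+\Xi_e),\qquad e=0,\dots,E-1. \tag{1}
$$

The rows of $\Theta_e$ are the models $\theta_{i,e}$, with average $\bar\theta_e$. The rows of $G_e$ are the gradients $\nabla\mathcal L_i(\theta_{i,e})$, and those of $\Xi_e$ are the gradient noises $\xi_{i,e}$.

### B. Local Model Aggregation

The round ends with $J\ge1$ aggregation steps:

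$$
\Psi_{r+1}=W^J\Theta_E. \tag{2}
$$

The weights in [1] are a column-wise softmax of symmetric similarity scores $S_{i,n}$ at temperature $\tau>0$. Set $K_{i,n}=\exp(S_{i,n}/\tau)$ if $i$ and $n$ are equal or adjacent, and $K_{i,n}=0$ otherwise. Then

$$
W_{i,n}=K_{i,n}/z_n,\qquad z=K\mathbf 1. \tag{3}
$$

The columns of $W$ sum to one, so aggregation preserves the average model. Moreover, $W$ is irreducible, has a positive diagonal, and satisfies $Wz=z$. By the Perron–Frobenius theorem, the eigenvalue $1$ is simple, the largest modulus $\rho$ of the other eigenvalues is less than $1$, and

$$
W^k\to v\mathbf 1^\top\quad(k\to\infty),\qquad v=z/(\mathbf 1^\top z). \tag{4}
$$

We call $W$ *balanced* if $W\mathbf 1=\mathbf 1$. Since the eigenvalue $1$ is simple, this holds exactly when all $z_n$ are equal. In that case $W$ is symmetric, and diagonalizing it gives

$$
\|PW^JX\|^2\le(1-p)\,\|PX\|^2,\qquad p=1-\rho^{2J}. \tag{5}
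$$

## IV. Theoretical Formulation and Convergence Analysis

### A. Composite Objective

Let $\bar\psi_r$ be the average row of $\Psi_r$. For a penalty weight $\alpha>0$, the potential of [1] is

$$
\Phi_r=\mathcal L(\bar\psi_r)+\frac{\alpha}{N}\,|P\Psi_r|_F^2 .
$$

With $\delta_r=\mathbb E\mathcal L(\bar\psi_r)-\mathcal L^*$ and $\varepsilon_r=\|P\Psi_r\|^2$, we have $\mathbb E[\Phi_r-\mathcal L^*]=\delta_r+\alpha\varepsilon_r$.

### B. Convergence Analysis

We use Assumptions 1–5 of [1] in the following form. Our $L,\mu,\Gamma$ are denoted there by $\mathrm L_{\rm eff},\mu_{\rm eff},\widehat\Gamma$.

**Assumption 1 (Smoothness).** Each $\nabla\mathcal L_i$ is $L$-Lipschitz.

**Assumption 2 (PL Condition).** For all $\theta$, $|\nabla\mathcal L(\theta)|^2\ge2\mu(\mathcal L(\theta)-\mathcal L^*)$, where $0<\mu\le L$.

**Assumption 3 (Gradient Noise).** Given the past, $\xi_{i,e}$ has mean zero and second moment at most $\sigma_i^2$. Set $\sigma^2=\frac1N\sum_i\sigma_i^2$.

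**Assumption 4 (Stepsize).** $\eta=\kappa p/(LE)$ with $0<\kappa\le1/4$.

**Assumption 5 (Statistical Heterogeneity).** For all $\theta$, $\frac1N\sum_i|\nabla\mathcal L_i(\theta)-\nabla\mathcal L(\theta)|^2\le\Gamma$.

The inequality $\mu\le L$ is automatic unless $\mathcal L$ is constant, because smoothness gives $|\nabla\mathcal L|^2\le2L(\mathcal L-\mathcal L^*)$. Yin et al. also require $\kappa\le\mu/(4L)$ and the PL condition for each client. We need neither. By induction, Assumptions 1 and 3 give all iterates finite second moments.

Put $h=\eta E$ and $\gamma=\mu h/2$, so that

$$
hL=\kappa p\le p/4,\qquad \gamma\le p/8. \tag{6}
$$

The bound asserted in [1, Theorem 1] is

$$
\mathbb E[\Phi_r-\mathcal L^*]\le(1-c_{\Phi,1}\mu h)^r(\Phi_0-\mathcal L^*)+C_{\rm base}+\frac{C_\Gamma}{p}+\alpha C_\Omega\,p\,\Omega_*^2, \tag{7}
$$

where

$$
C_{\rm base}=\frac{\eta c_{\Phi,2}(\Gamma+\sigma^2)}{c_{\Phi,1}\mu},\qquad
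C_\Gamma=\frac{\eta^2c_{\rm var}(\Gamma+\sigma^2)}{c_{\Phi,1}\mu},\qquad
C_\Omega=\frac{c_{\rm OCB}}{c_{\Phi,1}\mu}.
$$

Here the OCB $\Omega_*^2$ is the mean squared distance of the client minimizers from their average. The bound is asserted for every $\alpha>0$ with

$$
\alpha\,(p-\rho^{2J}a_1h^2L^2)\ge(2C_{\mathcal L}+c_{\Phi,3})\,hL^2. \tag{8}
$$

The claim is that suitable positive constants exist, independent of $r$ and $J$, with $c_{\Phi,1},c_{\Phi,3}<1$.

**Definition 1 (Peak Disagreement).** For the local iterates (1) of round $r+1$, let

$$
d_e=\|P\Theta_e\|,\qquad D_r=\max_{0\le e\le E}d_e .
$$

The maximum is taken after the expectation, so $D_r$ is deterministic. Note that $D_r^2\ge d_0^2=\varepsilon_r$. We compare the peak with the level

$$
b=\frac{16h^2\Gamma}{p^2}+\frac{4h\eta\sigma^2}{p}.
$$

**Lemma 1 (Consensus Error).** Under Assumptions 1–5, if $W$ is balanced, then

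$$
\varepsilon_{r+1}\le\varepsilon_r-\frac p4\,(D_r^2-b). \tag{9}
$$

*Proof:* See Appendix A. ∎

**Lemma 2 (Loss Gap).** Under Assumptions 1–5,

$$
\delta_{r+1}\le(1-\gamma)\,\delta_r+\frac h2\,(L^2D_r^2+\eta L\sigma^2). \tag{10}
$$

*Proof:* See Appendix B. ∎

The peak enters (9) and (10) with opposite signs, so a weighted sum of the two inequalities contracts.

**Theorem 1 (Linear Convergence).** Let Assumptions 1–5 hold, let $W$ be balanced, and let $\alpha\ge4\kappa L$. Then, for every initialization and all $r\ge0$,

$$
\mathbb E[\Phi_r-\mathcal L^*]\le(1-\gamma)^r(\Phi_0-\mathcal L^*)+\frac{\eta L\sigma^2}{\mu}+\Big(\alpha+\frac{2L^2}{\mu}\Big)b. \tag{11}
$$

In particular, (8) implies (7) with

$$
c_{\Phi,1}=\frac12,\qquad c_{\Phi,2}=\frac L2,\qquad C_{\mathcal L}=2,\qquad c_{\rm var}=\frac{8E^2(2L^2+\alpha\mu)}{1-\rho^2}, \tag{12}
$$

and with any $a_1>0$, $c_{\Phi,3}\in(0,1)$, and $c_{\rm OCB}\ge0$.

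*Proof:* See Appendix C. ∎

**Remark 1 (Constants).** The constants in (12) do not depend on $r$, $J$, or $\eta$. The constant $c_{\rm var}$, which [1] leaves unspecified, depends on $\rho$ and $\alpha$. Section V-B shows that (7) cannot hold with constants free of either one. If $c_{\Phi,2}$ is required to be a pure number, add $L^2E/(2\kappa)$ to $c_{\rm var}$. This adds $\eta L(\Gamma+\sigma^2)/\mu$ to $C_\Gamma/p$, after which any $c_{\Phi,2}>0$ works.

Balance is not assumed in [1], and the weights (3) typically lack it. However, there is no unbalanced network on which the theorem holds.

**Proposition 1 (Necessity of Balance).** Let $W$ be any unbalanced matrix of the form (3). There are losses and gradient noises that satisfy all the assumptions of [1], have $\Omega_*^2<\infty$, and give $\mathbb E\Phi_r\to\infty$ for every $E,J\ge1$, $\kappa\in(0,1/4]$, and $\alpha>0$. Hence no choice of constants makes (7) true for $W$.

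*Proof:* See Appendix D. ∎

**Remark 2 (Restoring Balance).** Any network can be balanced by a Metropolis-type rule, as in [13]. Replace each off-diagonal weight by $\min\{W_{i,n},W_{n,i}\}$ and put the remaining mass on the diagonal. The new matrix is symmetric, stochastic, and irreducible, with a positive diagonal. It therefore preserves averages and satisfies (5) with its own $\rho$. Our proof uses nothing else about $W$, so Theorem 1 applies to it.

**Remark 3 (Origin of the OCB Term).** Appendix A of [1] asserts that the iterates satisfy (5) up to an additive error $c_{\rm OCB}\,p\,\Omega_*^2$. On any run where this is true, balanced or not, our proof gives (11) with $b+4c_{\rm OCB}\Omega_*^2$ in place of $b$. By Proposition 1, that assertion fails in general for unbalanced $W$. For balanced $W$, the additive error is unnecessary.

### C. Aggregation Depth via Upper Bound Minimization

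The depth rule of [1, Theorem 2] minimizes $A/p+\alpha Bp$ over real $J>0$, with $A=C_\Gamma$ and $B=C_\Omega\Omega_*^2$ held fixed. For $A,B>0$ and $0<\rho<1$, it follows from the identity

$$
\frac Ap+\alpha Bp=2\sqrt{\alpha AB}+\Big(\sqrt{A/p}-\sqrt{\alpha Bp}\Big)^2 .
$$

As $J$ grows, $p$ increases from $0$ to $1$ and the expression in parentheses strictly decreases. If $\alpha B\le A$, that expression stays positive, so the objective decreases in $J$. Otherwise it vanishes at the unique minimizer

$$
J^*=\frac{\ln\big(1-\sqrt{A/(\alpha B)}\big)}{2\ln\rho}.
$$

This depth minimizes the upper bound only. Since Theorem 1 allows $c_{\rm OCB}=0$, the bound (7) does not imply that the potential has a finite optimal depth. We make no claim about the task accuracies measured in [1], which are different quantities.

## V. Examples

### A. An Unbalanced Network

Take a path on three clients with all similarity scores equal. The columns of $W$ are $(\frac12,\frac12,0)$, $(\frac13,\frac13,\frac13)$, and $(0,\frac12,\frac12)$, so $W\mathbf 1=(\frac56,\frac43,\frac56)^\top$.

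Give every client the loss $\frac12(\theta-1)^2$, exact gradients, and the initial model $1$. Then $\Gamma=\sigma^2=\Omega_*^2=0$ and $\Phi_0=\mathcal L^*$, so the right side of (7) is zero. Yet one round with $J=1$ gives $\Phi_1-\mathcal L^*=\alpha/18$. The failure thus occurs even for identical, strongly convex losses without noise.

### B. Two Balanced Clients

Take $E=1$, $\Psi_0=0$, and

$$
W=\frac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix},\qquad q=\rho^J .
$$

This is (3) with $S_{1,1}=S_{2,2}=1$ and $\rho=\tanh\frac{1-S_{1,2}}{2\tau}$, so every $\rho\in(0,1)$ occurs.

**Dependence on $\rho$.** Use exact gradients of $\frac12(\theta-1)^2$ and $\frac12(\theta+1)^2$. Then $L=\mu=\Gamma=\Omega_*^2=1$ and $\eta=\kappa(1-q^2)$. The two models are $\pm x_r$, where $x_{r+1}=q\big((1-\eta)x_r+\eta\big)$. Therefore

$$
\lim_{r\to\infty}(\Phi_r-\mathcal L^*)=\alpha\left(\frac{\kappa q(1+q)}{1+\kappa q(1+q)}\right)^2. \tag{13}
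$$

Fix $J$, $\kappa$, and $\alpha>(2C_{\mathcal L}+1)\kappa$, and let $\rho\to1$. Condition (8) eventually holds, and (13) tends to $\alpha\big(2\kappa/(1+2\kappa)\big)^2>0$. With constants independent of $\rho$, the floor in (7) would be $O(p)$ and would tend to zero, a contradiction.

Here $b=16\kappa^2$, so the same limit is at least $\alpha b/9$. The term $\alpha b$ in (11) is thus sharp up to a constant factor. Note also that (13) strictly decreases in $J$, although $\Omega_*^2>0$.

**Dependence on $\alpha$.** Give both clients the loss $\frac12\theta^2$ and independent, uniform $\pm1$ gradient noise. Then $\Omega_*^2=0$, $\Phi_0=\mathcal L^*$, and $\varepsilon_1=q^2\eta^2/2$. At $r=1$, the left side of (7) grows without bound as $\alpha\to\infty$. With constants independent of $\alpha$, the right side would stay fixed.

## VI. Conclusion

The peak disagreement within a round controls both the consensus error and the loss gap. This reduces the convergence theorem of [1] to the sum of two scalar inequalities. The theorem holds on every balanced network, where it needs no OCB term, and fails on every unbalanced one. A local symmetrization of the weights makes it applicable on any connected undirected graph.

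## Appendix

### A. Proof of Lemma 1

Write $D=D_r$ and fix $e<E$. Let $\bar G_e$ have rows $\nabla\mathcal L_i(\bar\theta_e)$. Assumptions 1 and 5 give

$$
\|PG_e\|\le\|G_e-\bar G_e\|+\|P\bar G_e\|\le LD+\sqrt\Gamma .
$$

Hence $m=\|P(\Theta_e-\eta G_e)\|$ satisfies $m-d_e\le\eta(LD+\sqrt\Gamma)$. The noise has conditional mean zero, so $d_{e+1}^2=m^2+\eta^2\|P\Xi_e\|^2$. In particular $m\le D$, and

$$
d_{e+1}^2-d_e^2\le(m+d_e)(m-d_e)+\eta^2\sigma^2\le2\eta D\,(LD+\sqrt\Gamma)+\eta^2\sigma^2 .
$$

Sum these increments from the start of the round to the peak. There are at most $E$ of them, so

$$
D^2-\varepsilon_r\le2hLD^2+2hD\sqrt\Gamma+h\eta\sigma^2\le\frac{3p}4D^2+\frac p4\,b .
$$

The last step uses $2hL\le p/2$ and $2hD\sqrt\Gamma\le\frac p4D^2+4h^2\Gamma/p$. Finally, (5) gives

$$
\varepsilon_{r+1}\le D^2-pD^2\le\varepsilon_r-\frac p4\,(D^2-b).\qquad\blacksquare
$$

### B. Proof of Lemma 2

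Fix $e<E$. Let $g=\nabla\mathcal L(\bar\theta_e)$, and let $u$ and $\bar\xi$ be the average rows of $G_e$ and $\Xi_e$. Then $\bar\theta_{e+1}=\bar\theta_e-\eta(u+\bar\xi)$. Jensen's inequality and Assumptions 1 and 3 give $\mathbb E|u-g|^2\le L^2D_r^2$ and $\mathbb E|\bar\xi|^2\le\sigma^2$.

Put $f_e=\mathbb E\mathcal L(\bar\theta_e)-\mathcal L^*$. Since $\mathcal L$ is $L$-smooth, $\bar\xi$ has conditional mean zero, and $\eta L\le1$,

$$
\begin{aligned}
f_{e+1}&\le f_e-\eta\,\mathbb E\langle g,u\rangle+\frac\eta2\,\mathbb E|u|^2+\frac{\eta^2L\sigma^2}2\\
&=f_e-\frac\eta2\,\mathbb E|g|^2+\frac\eta2\,\mathbb E|u-g|^2+\frac{\eta^2L\sigma^2}2\\
&\le(1-\eta\mu)f_e+\frac\eta2\,(L^2D_r^2+\eta L\sigma^2),
\end{aligned}
$$

where the last line uses the PL condition. We have $f_0=\delta_r$, and $f_E=\delta_{r+1}$ because aggregation preserves the average. Applying the inequality $E$ times gives (10), since $(1-\eta\mu)^E\le\exp(-\mu h)\le1-\mu h/2$ for $\mu h\le1$. ∎

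### C. Proof of Theorem 1

Set

$$
\alpha_0=4\kappa L,\qquad V_r=\delta_r+\alpha_0\varepsilon_r,\qquad F=\frac{2L^2b+\eta L\sigma^2}{\mu}.
$$

By (6), $\alpha_0p/4=hL^2$. Add $\alpha_0$ times (9) to (10), and then use $D_r^2\ge\varepsilon_r$ and $\gamma\le p/8$:

$$
V_{r+1}\le(1-\gamma)\delta_r+\alpha_0\Big(\varepsilon_r-\frac p8D_r^2\Big)+\gamma F\le(1-\gamma)V_r+\gamma F .
$$

On its own, (9) gives $\varepsilon_{r+1}\le(1-\frac p4)\varepsilon_r+\frac p4b$. Consequently,

$$
V_r\le(1-\gamma)^rV_0+F,\qquad \varepsilon_r\le(1-\gamma)^r\varepsilon_0+b .
$$

Adding $\alpha-\alpha_0\ge0$ times the second inequality to the first proves (11).

It remains to match the constants (12). With $C_{\mathcal L}=2$, condition (8) gives $\alpha p\ge4hL^2$, that is, $\alpha\ge\alpha_0$. Also, $c_{\Phi,1}\mu h=\gamma$ and $\eta L\sigma^2/\mu\le C_{\rm base}$. Since $\eta\le h$ and $1-\rho^2\le p\le1$,

$$
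\Big(\alpha+\frac{2L^2}\mu\Big)b\le\frac{2L^2+\alpha\mu}{\mu}\cdot\frac{16\eta^2E^2(\Gamma+\sigma^2)}{(1-\rho^2)\,p}=\frac{C_\Gamma}p .
$$

The OCB term is nonnegative, so (7) follows. ∎

### D. Proof of Proposition 1

Take $M=2$, $\Psi_0=0$, and $\mathcal L_i(x,y)=\frac12(x-s_i)^2$ for arbitrary reals $s_i$. Each $\mathcal L_i$, as well as $\mathcal L$, is smooth and satisfies the PL condition with $L=\mu=1$. With client minimizers $(s_i,0)$, both $\Gamma$ and $\Omega_*^2$ equal the variance of the $s_i$. Let the gradient noise be zero in the first coordinate and a uniform random sign in the second, independently across clients and steps. Then $\sigma^2=1$, and all the assumptions of [1] hold.

The second column $y_r$ of $\Psi_r$ obeys $y_{r+1}=W^J(y_r-\eta\zeta_r)$. The vectors $\zeta_r$ are independent and centered, and their covariance is $E$ times the identity. Hence

$$
\varepsilon_r\ge\frac1N\,\mathbb E|Py_r|^2=\frac{\eta^2E}{N}\sum_{k=1}^r|PW^{kJ}|_F^2 .
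$$

By (4), the summands tend to $N|Pv|^2$. This limit is positive, because $v$ is not a constant vector when $W$ is unbalanced. Thus $\mathbb E[\Phi_r-\mathcal L^*]\ge\alpha\varepsilon_r\to\infty$, whereas the right side of (7) is bounded in $r$. ∎
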